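# STABLE ALGORITHMS WITH SMALL DEVIATION BEYOND SUPERREFLEXIVITY

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

We study interpolatory algorithms for linear problems on the unit ball of a real Banach space. We ask for a modulus of continuity, away from the boundary of the data set, which does not depend on the information. The spline algorithms of some equivalent norm have such a modulus exactly when the domain is superreflexive. We show that other interpolatory algorithms can do better. There is a non-superreflexive space such that every linear problem with this domain or this range has an interpolatory algorithm which is Hölder stable with every exponent below 1/3. For the range this exponent is sharp: a modulus $o(\delta^{1/3})$ for all linear problems with a given range forces that range to be superreflexive.

## 1. INTRODUCTION

Let $S:X\to G$ be a bounded linear operator between real Banach spaces. The task is to approximate $Sf$ for $\|f\|\le1$, given only a vector $y=Nf$ of finitely many linear functionals. An algorithm $\varphi$ returns an element $\varphi(y)$ of $G$.

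Wasilkowski and Woźniakowski [78] asked for algorithms whose error is nearly minimal for each $y$ separately, and measured this by the deviation. An interpolatory algorithm, which returns a solution consistent with the data, has deviation at most two. They proved that a homogeneous interpolatory algorithm is necessarily a spline algorithm. That is, it applies $S$ to an interpolant of least norm.

We add the requirement that nearby data give nearby answers, with a modulus of continuity independent of the information and, in particular, of its cardinality. We call this stability. Linear interpolation maps with a common bound exist for all information only if $X$ is isomorphic to a Hilbert space, by Lindenstrauss and Tzafriri [71]. Minimizing a uniformly convex norm is stable, and by Enflo [72] such an equivalent norm exists precisely in superreflexive spaces. Two questions arise.

(1.1) Is superreflexivity necessary for stable interpolatory algorithms? In particular, if such algorithms exist on $X$, are the spline algorithms of some equivalent norm stable too?

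(1.2) If not, how much stability forces superreflexivity?

We answer (1.1) in the negative, both for the domain $X$ and for the range $G$. We answer (1.2) for the range, where the critical Hölder exponent is 1/3.

Continuity of best approximation has a large literature. See Björnestål [79] for metric projections, and Przesławski and Yost [89] and Benyamini and Lindenstrauss [00] for selections from convex sets. Kalton [04, 12] studied which quotient maps have uniformly continuous sections on the unit ball. Cohen, DeVore, Petrova and Wojtaszczyk [22] studied stable approximation under the global error criterion. Krieg and Ullrich [26] give a recent account of interpolatory and spline algorithms. As far as we know, all earlier results which cover every quotient of a space, or every convex subset of its unit ball, assume superreflexivity.

We outline the paper. Section 2 defines stability. Section 3 determines when spline algorithms are stable. Section 4 constructs stable interpolatory algorithms from an inequality for functions on weighted graphs. Section 5 proves this inequality in a non-superreflexive space, and obtains the modulus $O(\delta^{1/3}\log^{2/3}(1/\delta))$. In particular, every quotient map of this space has a Hölder section on the unit ball. Section 6 proves that no non-superreflexive range admits a modulus $o(\delta^{1/3})$. Section 7 is a summary.

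## 2. BASIC CONCEPTS AND DEFINITIONS

All spaces are real, and $B_X$ is the closed unit ball of $X$. A *problem* is a linear operator $S:X\to G$ with $\|S\|\le1$. *Information* is a continuous linear map $N$ of $X$ onto some $\mathbb R^n$. Data are measured in the quotient norm

$$|y|=\inf\{\|f\|:Nf=y\}.$$

For $y\in N(B_X)$ let

$$V(y)=\{f\in B_X:Nf=y\},\qquad U(y)=\overline{SV(y)}.$$

The *local error* and the *deviation* of an algorithm $\varphi:N(B_X)\to G$ are

$$e(\varphi,y)=\sup_{f\in V(y)}\|\varphi(y)-Sf\|,\qquad \operatorname{dev}(\varphi)=\sup_y\frac{e(\varphi,y)}{\operatorname{rad}U(y)}.$$

Here rad is the Chebyshev radius and $0/0=1$. The algorithm is *interpolatory* if $\varphi(y)\in U(y)$ for all $y$. Then $e(\varphi,y)\le\operatorname{diam}U(y)$, so $\operatorname{dev}(\varphi)\le2$.

A *spline* is an element $\sigma(y)$ with $N\sigma(y)=y$ and $\|\sigma(y)\|=|y|$. A *spline algorithm* has the form $S\sigma$.

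The sets $V(y)$ may change rapidly near the boundary of $N(B_X)$. We therefore compare a perturbation with the distance to this boundary. For $|y|,|y'|<1$ put

$$(2.1)\qquad \rho(y,y')=\frac{|y-y'|}{1-\max(|y|,|y'|)}.$$

On any ball of radius less than one, $\rho(y,y')$ is comparable to $|y-y'|$. We write $d_H$ for the Hausdorff distance.

**Lemma 2.1**

$d_H(U(y),U(y'))\le d_H(V(y),V(y'))\le2\rho(y,y')$.

**Proof**

Let $f\in V(y)$ and $r>\rho(y,y')$. The vector $y''=y'+(y'-y)/r$ has $|y''|<1$, so there is $f''\in V(y'')$. Then $(f+rf'')/(1+r)$ belongs to $V(y')$ and is within $2r$ of $f$. Symmetry gives the second inequality. The first follows from $\|S\|\le1$. ∎

A *modulus* is a nondecreasing function $\omega:[0,\infty)\to[0,\infty)$ with $\omega(0+)=0$.

**Definition 2.1**

An algorithm *has modulus* $\omega$ if

$$(2.2)\qquad \|\varphi(y)-\varphi(y')\|\le\omega(\rho(y,y'))\quad\text{whenever } |y|,|y'|<1.$$

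The *domain $X$ admits* $\omega$ if every problem on $X$ has, for every information, an interpolatory algorithm with modulus $\omega$. The *range $G$ admits* $\omega$ if the same holds for every problem with values in $G$, whatever its domain. ∎

Recall that a space is *superreflexive* if every Banach space finitely representable in it is reflexive. This is invariant under equivalent norms. We use two classical facts, due to James [64, 72] and Schäffer and Sundaresan [70]. See also Pisier [16, Chapter 11].

(2.3) Suppose there is $\theta>0$ such that for every $n$ there are $x_1,\dots,x_n\in B_X$ and $L_1,\dots,L_n\in B_{X^*}$ with $L_t(x_i)=\theta$ for $t\ge i$ and $L_t(x_i)=0$ for $t<i$. Then $X$ is not superreflexive.

(2.4) If $X$ is not superreflexive, then for every $\varepsilon>0$ there are $x_1,x_2,x_3\in B_X$ such that $x_1+x_2+x_3$, $x_1+x_2-x_3$ and $x_1-x_2-x_3$ all have norm greater than $3-\varepsilon$.

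## 3. STABILITY OF SPLINE ALGORITHMS

We first show that the two formulations of question (1.1) agree. Part (i) below is classical.

**Theorem 3.1**

Let $S$ be the identity of $X$.

(i) If $X$ is uniformly convex, the spline algorithms for all information have a common modulus.

(ii) If spline algorithms with a common modulus can be chosen for all information of cardinality two, then $X$ is superreflexive.

**Proof**

(i) Let $r=\max(|y|,|y'|)<1$ and $\tau=\|\sigma(y)-\sigma(y')\|$, so that $r\ge\tau/2$. Both splines have norm at most $r$. Their midpoint has norm at least $|y+y'|/2\ge r-|y-y'|/2$. If $\delta_X$ is the modulus of convexity, it follows that

$$\rho(y,y')\ge|y-y'|\ge2r\,\delta_X(\tau)\ge\tau\,\delta_X(\tau).$$

(ii) Suppose that $\omega$ is a common modulus and that $X$ is not superreflexive. Take $x_1,x_2,x_3$ from (2.4). Let $L_1,L_2,L_3$ be functionals of norm one which norm the three sums, in the order listed. Fix $0<\eta<1$ and put

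$$N=[\,L_1+L_2,\ L_1-L_2+\eta L_3\,].$$

As $\varepsilon\to0$,

$$Nx_1\to(2,\eta),\qquad Nx_2\to(2,-\eta),\qquad Nx_3\to(0,2-\eta).$$

Thus $Nx_1,Nx_3$ form a basis for small $\varepsilon$. The coefficients of $Nx_1-Nx_2$ in this basis tend to $0$ and $2\eta/(2-\eta)$. For $y_i=Nx_i/2$ and small $\varepsilon$ we therefore have $\rho(y_1,y_2)\le2\eta$.

For $i=1,2$, the element $f_i=2\sigma(y_i)$ lies in $B_X$ and satisfies $Nf_i=Nx_i$. The first coordinate forces $L_1f_i\to1$ and $L_2f_i\to1$. The second then gives $L_3f_1\to1$ and $L_3f_2\to-1$. Hence $\omega(2\eta)\ge1$ for every $\eta$, a contradiction. ∎

**Remark 3.1**

The proof of (ii) uses only $f_i\in V(Nx_i)$. It therefore also shows that interpolatory algorithms for the identity of a non-superreflexive space cannot have a common modulus in terms of $|y-y'|$ on all of $N(B_X)$. Some allowance for the boundary, as in (2.1), is necessary. ∎

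## 4. A CONSTRUCTION OF STABLE ALGORITHMS

Let $M$ be a finite set with symmetric weights $q(u,v)\ge0$. For a function $x$ on $M$ define

$$\Delta x(u)=\sum_v q(u,v)\,(x(u)-x(v)).$$

Let $\Phi$ be continuous, convex and strictly increasing on $[0,2]$, with $\Phi(0)=0$.

**Definition 4.1**

A Banach space $Z$ has *property* $H(\Phi)$ if for all $M$, $q$ and $x:M\to B_Z$,

$$(4.1)\qquad \sum_{u,v}q(u,v)\,\Phi(\|x(u)-x(v)\|)\le\sum_u\|\Delta x(u)\|.\qquad ∎$$

Thus a bounded, almost harmonic function must vary little along most edges. This is a variant of the Markov cotype of Ball [92]. The reduction to weighted graphs in the next proof also follows the method of his extension theorem.

**Theorem 4.1**

Let $Z$ be reflexive with property $H(\Phi)$. Then one can choose a point $s(C)$ in every nonempty closed convex set $C\subset B_Z$ so that

$$(4.2)\qquad \Phi(\|s(C)-s(C')\|)\le d_H(C,C')\quad\text{for all } C,C'.$$

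**Proof**

The sets are weakly compact and the conditions (4.2) are weakly closed. By Tychonoff's theorem it suffices to treat a finite family $C_u$, $u\in M$.

Put $d(u,v)=d_H(C_u,C_v)$ and $\mathcal C=\prod_uC_u$. The functions $\Phi(\|x(u)-x(v)\|)-d(u,v)$ are convex and weakly lower semicontinuous in $x\in\mathcal C$. By the minimax theorem (Fan [53]), they are all nonpositive at some point if each of their nonnegative combinations has nonpositive infimum. So we must show, for all weights $q$, that

$$(4.3)\qquad \inf_{x\in\mathcal C}\sum_{u,v}q(u,v)\Phi(\|x(u)-x(v)\|)\le\sum_{u,v}q(u,v)d(u,v).$$

We may assume that $q$ is symmetric with positive diagonal. Define

$$Q(u)=\sum_vq(u,v),\qquad Px(u)=\sum_v\frac{q(u,v)}{Q(u)}x(v),\qquad \bar d(u)=\sum_v\frac{q(u,v)}{Q(u)}d(u,v).$$

For $x\in\mathcal C$, convexity of $C_u$ gives $\operatorname{dist}(Px(u),C_u)\le\bar d(u)$. Hence there is a sequence $x_1,x_2,\ldots$ in $\mathcal C$ with $\|x_{i+1}(u)-Px_i(u)\|\le\bar d(u)$ for all $u$. The mean $x=(x_1+\dots+x_k)/k$ lies in $\mathcal C$, and

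$$x-Px=\frac1k\sum_{i=1}^k(x_{i+1}-Px_i)+\frac{x_1-x_{k+1}}k .$$

Therefore $\|\Delta x(u)\|\le Q(u)(\bar d(u)+2/k)$. Apply (4.1) and let $k\to\infty$ to obtain (4.3). ∎

**Corollary 4.1**

Such a space $Z$ admits the modulus $\omega(\delta)=\Phi^{-1}(\min\{2\delta,\Phi(2)\})$, both as a domain and as a range.

**Proof**

If $X=Z$, take $\varphi(y)=S\,s(V(y))$. If $G=Z$, take $\varphi(y)=s(U(y))$. Apply Lemma 2.1. ∎

## 5. STABLE ALGORITHMS IN A NON-SUPERREFLEXIVE CASE

We use finite dimensional versions of an interpolation space studied by Pisier and Xu [87]. For $f=(f(1),\dots,f(n))$, with the convention $f(0)=0$, put

$$\operatorname{var}f=\sum_{t=1}^n|f(t)-f(t-1)|.$$

For $j\in\mathbb Z$ put

$$K_j(f)=\min_{f=f'+f''}\big(2^j\|f'\|_\infty+4^{-j}\operatorname{var}f''\big),\qquad J_j(f)=\max\big(2^j\|f\|_\infty,\ 4^{-j}\operatorname{var}f\big).$$

Let $Y_n$ be $\mathbb R^n$ with the norm $\|f\|=(\sum_jK_j(f)^3)^{1/3}$. Let $Y$ be the $\ell_3$-sum of the spaces $Y_n$. It is reflexive. We shall also need the quantity

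$$E(f)=\sum_{t=1}^n\big(f(t)^2+f(t-1)^2\big)\,|f(t)-f(t-1)|.$$

Parts (i) and (ii) of the next lemma are standard in interpolation theory.

**Lemma 5.1**

Let $f\in Y_n$.

(i) If $f=\sum_jf_j$ is a finite sum, then $\|f\|\le3(\sum_jJ_j(f_j)^3)^{1/3}$.

(ii) There is such a representation with $(\sum_jJ_j(f_j)^3)^{1/3}\le3\|f\|$.

(iii) $\|f\|\le48\,E(f)^{1/3}$.

**Proof**

Taking $f'=0$ or $f''=0$ in the definition of $K_i$ gives

$$(5.1)\qquad K_i(f)\le2^{-|i-j|}J_j(f).$$

Part (i) follows by Young's inequality.

For (ii), let $f=f_j'+f_j''$ attain $K_j(f)$. Since $\|\cdot\|_\infty\le\operatorname{var}\le2n\|\cdot\|_\infty$, we can take $f_j''=0$ for $j\le0$ and $f_j'=0$ for large $j$. Put $f_j=f_j''-f_{j-1}''=f_{j-1}'-f_j'$. Then $J_j(f_j)\le2K_{j-1}(f)+K_j(f)$, which proves (ii).

For (iii), let $\tau_k$ be truncation to $[-2^k,2^k]$. Put $h_k=\tau_{k+1}f-\tau_kf$ and $v_k=\operatorname{var}h_k$. Then $f=\sum_kh_k$, $\|h_k\|_\infty\le2^k$, and

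$$\sum_k4^kv_k\le\sum_t\Big|\int_{f(t-1)}^{f(t)}\lambda^2\,d\lambda\Big|\le E(f).$$

If $v_k>0$, choose $j=j(k)$ with $8^j\le2^{-k}v_k<8^{j+1}$. Then

$$J_j(h_k)\le8\cdot2^{j+k},\qquad (2^{j+k})^3\le4^kv_k .$$

In a finite partial sum of $\sum h_k$, collect the terms with the same $j(k)=j$. Their sum has $J_j$-norm at most $16\cdot2^{j+k}$, where $k$ is the largest index in the group. By (i), the partial sum has norm at most $48E(f)^{1/3}$. Now pass to the limit. ∎

We have $\|f\|_\infty=K_0(f)\le\|f\|\le3\operatorname{var}f$. So the vectors $x_i=\frac13\mathbf 1_{\{t\ge i\}}$ and the coordinate functionals satisfy (2.3). Thus $Y$ is not superreflexive.

**Lemma 5.2**

$Y$ has property $H(\Phi)$ with $\Phi(\tau)=c\,\tau^3/\log^2(4/\tau)$, where $c>0$ is an absolute constant.

**Proof**

The derivative of $\Phi$ is positive and increasing on $(0,2]$, so $\Phi$ is of the required kind. Let $x:M\to B_Y$, and choose any numbers $\pi(u)>\|\Delta x(u)\|$.

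*Step 1. Decomposition.* By the maximum principle, $I+\pi^{-1}\Delta$ is invertible, and its inverse $R$ has nonnegative entries and row sums one. Put $f=x+\pi^{-1}\Delta x$. Then $x=Rf$ and $\|f(u)\|\le2$.

By Lemma 5.1(ii), write the $n$th component of $f(u)$ as $\sum_jf_{nj}(u)$. Put

$$a_{nj}(u)=J_j(f_{nj}(u)),\qquad x_{nj}=Rf_{nj},\qquad b_{nj}=Ra_{nj}.$$

By that lemma and convexity, for every $u$,

$$(5.2)\qquad \sum_{n,j}a_{nj}(u)^3\le6^3,\qquad \sum_{n,j}b_{nj}(u)^3\le6^3,\qquad J_j(x_{nj}(u))\le b_{nj}(u).$$

*Step 2. A scalar inequality.* Let $z$ and $\nu\ge0$ be real functions on $M$. Put $g=Rz$ and $\mu=R\nu\ge0$. Then $\Delta g=\pi(z-g)$ and $\Delta\mu=\pi(\nu-\mu)$. Since $\Delta$ is symmetric,

$$\begin{aligned}
\sum_{u,v}q(u,v)\mu(u)(g(u)-g(v))^2&=\sum_u\mu\,\big(2g\,\Delta g-\Delta(g^2)\big)\\
&=\sum_u\big(2\mu g\,\Delta g-g^2\Delta\mu\big)\\
&=\sum_u\pi\,\big(2\mu gz-\mu g^2-\nu g^2\big).
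\end{aligned}$$

As $2gz-g^2\le z^2$, we obtain

$$(5.3)\qquad \sum_{u,v}q(u,v)\mu(u)(g(u)-g(v))^2\le\sum_u\pi(u)\mu(u)z(u)^2.$$

*Step 3. The estimate of $E$.* Fix $n$ and $j$. Let

$$\nu_t(u)=|f_{nj}(u)(t)-f_{nj}(u)(t-1)|,\qquad \mu_t=R\nu_t .$$

Then $\sum_t\mu_t(u)\le4^jb_{nj}(u)$. The $t$th increment of $x_{nj}(u)-x_{nj}(v)$ is at most $\mu_t(u)+\mu_t(v)$ in absolute value.

Apply (5.3) with $\nu=\nu_t$, first to $z(u)=f_{nj}(u)(t)$ and then to $z(u)=f_{nj}(u)(t-1)$. In both cases $z^2\le4^{-j}a_{nj}^2$. Summing over $t$ and using the symmetry of $q$ gives

$$\sum_{u,v}q(u,v)\,E\big(x_{nj}(u)-x_{nj}(v)\big)\le4\sum_u\pi(u)\,a_{nj}(u)^2\,b_{nj}(u).$$

Put $\mathcal E(u,v)=\sum_{n,j}E(x_{nj}(u)-x_{nj}(v))$. By (5.2) and Hölder's inequality,

$$(5.4)\qquad \sum_{u,v}q(u,v)\,\mathcal E(u,v)\le864\sum_u\pi(u).$$

*Step 4. Return to the norm.* Fix $u,v$ with $\tau=\|x(u)-x(v)\|>0$, and write $h_{nj}=x_{nj}(u)-x_{nj}(v)$. For every integer $k\ge1$, (5.1) gives

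$$K_i\Big(\sum_jh_{nj}\Big)\le\sum_{|j-i|<k}K_i(h_{nj})+\sum_{|j-i|\ge k}2^{-|i-j|}J_j(h_{nj}).$$

Take the $\ell_3$-norm over $(n,i)$. For the first sum use Hölder's inequality and Lemma 5.1(iii). For the second use Young's inequality and (5.2). The result is

$$\tau\le48\,(2k)^{2/3}\,\mathcal E(u,v)^{1/3}+48\cdot2^{-k}.$$

The choice $k=\lceil\log_2(96/\tau)\rceil$ gives $\mathcal E(u,v)\ge c'\tau^3/\log^2(4/\tau)$ with an absolute $c'>0$. Insert this in (5.4) and let $\pi(u)$ decrease to $\|\Delta x(u)\|$. ∎

Corollary 4.1 and Theorem 3.1 now answer (1.1).

**Theorem 5.1**

The space $Y$ is not superreflexive, but it admits, both as a domain and as a range, a modulus

$$\omega(\delta)=O\big(\delta^{1/3}\log^{2/3}(1/\delta)\big),\qquad\delta\to0.$$

The corresponding algorithms have deviation at most two. There is no equivalent norm on $Y$ for which the spline algorithms for the identity have a common modulus. ∎

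**Remark 5.1**

By Lemma 4.2 of Wasilkowski and Woźniakowski [78], homogeneous interpolatory algorithms are spline algorithms. Hence stable interpolatory algorithms for the identity of $Y$ cannot all be homogeneous. ∎

Lemma 2.1 does not use finite dimensionality of the data. So we also get the following.

**Corollary 5.1**

Let $F$ be any closed subspace of $Y$ and let $t>1$. The quotient map $Y\to Y/F$ has a section $B_{Y/F}\to tB_Y$ which is $\alpha$-Hölder for every $0<\alpha<1/3$, with a constant depending only on $\alpha$ and $t$.

**Proof**

Take $y\maps\mapsto t\,s(V(y/t))$, with $s$ from Theorem 4.1. ∎

## 6. THE CRITICAL EXPONENT

In this section $G$ is a non-superreflexive space which admits $\omega$ as a range. We derive two lower bounds for $\omega$. Each contains a quantity depending on $G$, and these quantities cancel in the product. The letters $c,C$ denote positive absolute constants, and $\varepsilon=1/2000$.

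We use a theorem of Brunel and Sucheston [75, 76]. Since $G$ is not superreflexive, there is a norm on the finitely supported real sequences which is finitely representable in $G$ and has two properties:

- it is unchanged by inserting zeros;
- it is unchanged when two adjacent entries of the same sign are replaced by their sum.

It follows that merging any two adjacent entries cannot increase the norm. Indeed, $t\mapsto\|(\ldots,t,a-t,\ldots)\|$ is convex and is constant between $0$ and $a$, so it is minimal there. The case $a=0$ follows by continuity.

Let $\mathcal D$ be the space of right-continuous step functions on $\mathbb R$ with compact support and finitely many jumps. Give $F\in\mathcal D$ the norm of its sequence of jumps. This norm depends only on the list of successive values of $F$. It is unchanged by repeating a value, and it does not increase when an interior value is deleted.

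Call the indicator of a bounded interval $[a,b)$ a *bump*. Let $\beta(k)$ be the norm of a sum of $k$ bumps separated by gaps. It is nondecreasing in $k$.

**Lemma 6.1**

If $F\in\mathcal D$ and $t_1\le t_1'\le t_2\le\dots\le t_k\le t_k'$, then

$$\frac1k\sum_{i=1}^k|F(t_i')-F(t_i)|\le\frac{8\|F\|}{\beta(k)}.$$

**Proof**

Put $d_i=F(t_i')-F(t_i)$. On $3k$ consecutive unit intervals define two functions, whose $i$th triples of values are

$$\big(F(t_i),F(t_i'),F(t_i')\big)\quad\text{and}\quad\big(F(t_i),F(t_i),F(t_i')\big).$$

Each has norm at most $\|F\|$. Their difference consists of separated bumps of heights $d_i$. Deleting the negative values, we see that the function with heights $d_i^+$ has norm at most $2\|F\|$.

Add the translates of this function by $3r$, $|r|<k$. The sum has height $\sum_id_i^+$ at each of the $k$ original positions, with zeros between them. Hence $\beta(k)\sum_id_i^+\le4k\|F\|$. The same holds for $d_i^-$. ∎

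The next lemma turns stable algorithms into approximate selections.

**Lemma 6.2**

Let $C_u$, $u\in M$, be finitely many polytopes in the ball of radius $A$ about the origin of $\mathcal D$. There are elements $s_u$ in their linear span with $\|s_u\|\le A$ such that

$$\operatorname{dist}(s_u,C_u)\le8\varepsilon A,\qquad \|s_u-s_v\|\le2A\,\omega\Big(\frac{d_H(C_u,C_v)}{\varepsilon^2A}\Big).$$

**Proof**

We may take $A=1$. Write $d(u,v)=d_H(C_u,C_v)$. Embed the span in $G$ by a linear map $\iota$ with $\|F\|/2\le\|\iota F\|\le\|F\|$.

Let $X$ consist of pairs $(\lambda,z)$. Here $z\in\mathbb R^M$, and $\lambda_{vp}$ is indexed by $v\in M$ and the vertices $p$ of $C_v$. The norm is $\max(\|\lambda\|_1,\|z\|_\infty)$. Define

$$S(\lambda,z)=\iota\sum_{v,p}\lambda_{vp}\,p,\qquad N(\lambda,z)_u=\sum_{v,p}\lambda_{vp}(1-d(u,v))_++\varepsilon z_u .$$

Consider the data $y_v=\big((1-\varepsilon)(1-d(u,v))_+\big)_{u\in M}$. Using one coordinate of $\lambda$ we get $|y_v|\le1-\varepsilon$. Using $z$ we get $|y_u-y_v|\le d(u,v)/\varepsilon$. So $\rho(y_u,y_v)\le d(u,v)/\varepsilon^2$.

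Take an interpolatory algorithm $\varphi$ with modulus $\omega$, and put $s_u=\iota^{-1}\varphi(y_u)$. This gives the bound on $\|s_u-s_v\|$.

Moreover $s_u=\sum\lambda_{vp}p$ for some $\lambda$ with $\|\lambda\|_1\le1$ and $\sum\lambda_{vp}(1-d(u,v))_+\ge1-2\varepsilon$. Consequently $\|s_u\|\le 1$ and

$$\sum\lambda_{vp}^+\ge1-2\varepsilon,\qquad \sum\lambda_{vp}^-\le2\varepsilon,\qquad \sum\lambda_{vp}^+\min(1,d(u,v))\le2\varepsilon .$$

Discard the negative coefficients, replace each $p$ by a nearest point of $C_u$, and normalize the coefficients to sum to one. Since $d\le2$, these steps move $s_u$ by at most $2\varepsilon$, $4\varepsilon$ and $2\varepsilon$. The result lies in $C_u$. ∎

Our first lower bound is strong when $\beta$ grows slowly.

**Lemma 6.3**

For all integers $m\ge4$ and $\ell\ge1$,

$$(6.1)\qquad \omega(C/m)\ge c\,\frac{\beta(\ell)}{\beta(m\ell)}.$$

**Proof**

Divide $m\ell$ separated bumps into $m$ groups of size $\ell$, with sums $g_1,\dots,g_m$. For $u\in\{-1,1\}^m$ let

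$$C_u=\Big\{\sum_i a_ig_i:\ |a_i|\le1,\ \ \frac1m\sum_iu_ia_i\ge\frac12\Big\}.$$

These polytopes lie in the ball of radius $A=2\beta(m\ell)$.

Suppose $u$ and $v$ differ in one coordinate. If $a$ is the coefficient vector of a point of $C_u$, then $(1-4/m)a+(4/m)v$ is that of a point of $C_v$. Thus $d_H(C_u,C_v)\le8A/m$.

Take $s_u=\sum_is_u(i)g_i$ from Lemma 6.2. By Lemma 6.1,

$$\frac1m\sum_i|a_i|\le\frac{8\,\|\sum_ia_ig_i\|}{\beta(m\ell)}\quad\text{for all } a.$$

Hence $\frac1m\sum_iu_is_u(i)\ge\frac12-128\varepsilon\ge\frac14$. Averaging over $u$, we find $i$ and a pair $u,v$ differing only at $i$ with $|s_u(i)-s_v(i)|\ge\frac12$. Therefore

$$\tfrac12\beta(\ell)\le\|s_u-s_v\|\le4\beta(m\ell)\,\omega\big(8/(\varepsilon^2m)\big).\qquad ∎$$

The second lower bound is strong when $\beta$ grows quickly. It uses a random composition of homeomorphisms of the line, which needs about $m^2$ steps to move points by $m$. Symmetric walks of this kind were studied by Deroin, Kleptsyn, Navas and Parwani [13], whose work also suggested (5.3). The use of Ramsey's theorem is in the spirit of Kalton [07].

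**Lemma 6.4**

For every even $m\ge32$ there is $\ell$ such that

$$(6.2)\qquad \omega(C/m^2)\ge\frac cm\cdot\frac{\beta(m\ell)}{\beta(\ell)}.$$

**Proof**

*Step 1. Homeomorphisms and functionals.* For $b\in\mathbb Z$ let $h_b$ be the increasing homeomorphism of $\mathbb R$ which fixes $b$, has slope $2$ on $[b-1,b+1]$ and slope $1/2$ on $[b+1,b+5]$, and commutes with translation by $6$. It depends only on $b$ modulo $6$, and

$$h_b(b\pm1)=b\pm2,\qquad h_{b+3}=h_b^{-1}.$$

Let $g(t)=t$ for $|t|\le3m$ and $g(t)=0$ for $|t|\ge6m$, with $g$ continuous and linear in between. Define

$$D_b(F)=\sum_{a\equiv b\ (\mathrm{mod}\ 6)}\big[g(a+\tfrac32)F(a+1)-g(a-\tfrac32)F(a-1)\big].$$

This involves only the values of $F$ at integers in $[-7m,7m]$. Substitution shows that

$$(6.3)\qquad D_b(F\circ h_b)=-D_{b+3}(F).$$

We have $D_b(1)=0$. Indeed, $D_b(1)$ is the integral of $g'$ over a $6$-periodic set of density $1/2$. Since $m$ is even, the three intervals on which $g'$ is a nonzero constant have lengths divisible by $6$. So the integral equals $\frac12\int g'=0$.

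The sum defining $D_b$ has at most $2m+1$ nonzero brackets. In each, the coefficients have absolute value at most $3m$, and their sum has absolute value at most $3$. All partial sums of the coefficients are thus bounded by $12m$. Summation by parts gives

$$(6.4)\qquad |D_b(F)|\le12m\sum_{p=-7m}^{7m-1}|F(p+1)-F(p)|.$$

For $e\in\{0,1\}$ let $W_e$ be the sum of the $D_b$ over the three residues $b$ of parity $e$. Then

$$W_e(F)=\sum_{p\not\equiv e\ (\mathrm{mod}\ 2)}\big[g(p+\tfrac12)-g(p-\tfrac12)\big]F(p).$$

These coefficients lie in $[-1,1]$, equal $1$ for $|p|<3m$, vanish for $|p|>6m$, and sum to zero. In particular, with $p,p'$ integers,

$$(6.5)\qquad |W_e(F)|\le7m\max_{|p|,|p'|\le7m}|F(p)-F(p')|.$$

*Step 2. Labelled trees.* Take adjacent vertices $o_0,o_1$ of the 3-regular tree, and let $d$ denote distance in the tree. Let $T_e$ be the ball of radius $m^4$ about $o_e$. The parity of a vertex $v$ is that of $d(o_0,v)$.

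A *labelling* of $T_0\cup T_1$ assigns a residue $b(v,w)$ modulo $6$ to each directed edge, subject to two rules:

- $b(w,v)=b(v,w)+3$;
- the edges leaving $v$ have distinct labels, all of the parity of $v$.

Let $\ell$ be the number of labellings.

Given a labelling and $v\in T_e$, let $b_1,\dots,b_k$ be the labels on the path from $o_e$ to $v$. Put

$$H=h_{b_k}\circ\dots\circ h_{b_1},\qquad x_{e,v}=\mathbf 1_{[-m,m)}\circ H .$$

This function is a bump. Since $h_{b+3}=h_b^{-1}$,

$$(6.6)\qquad x_{0,v}=x_{1,v}\circ h_{b(o_0,o_1)}\qquad(v\in T_0\cap T_1).$$

For a uniformly random labelling, $b_{i+1}\equiv b_i\pm1$ with independent fair signs. Choose integer representatives with $b_{i+1}=b_i\pm1$. Put $\zeta=b_k-b_1$, or $\zeta=0$ if $k=0$. By Chebyshev's inequality, $|\zeta|>m$ has probability at most $k/m^2$.

For $k\ge1$, the image of $[b_i-1,b_i+1]$ under $h_{b_i}$ contains $[b_{i+1}-1,b_{i+1}+1]$. So $H$ maps some point of $[b_1-1,b_1+1]$ to $b_k$. As $H$ is increasing and commutes with translation by $6$,

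$$|H(t)-t-\zeta|\le7\quad\text{for all } t.$$

This also holds for $k=0$.

It follows that $W_e(x_{e,v})\ge m-7$ if $|\zeta|\le m$, and that $W_e(x_{e,v})\ge-m-7$ always. Thus

$$(6.7)\qquad \frac1\ell\sum_{\text{labellings}}W_e(x_{e,v})\ge m-7-\frac{2\,d(o_e,v)}m .$$

Let $\Lambda_e$ be the set of probability vectors $\lambda$ on $T_e$ with $\sum_v\lambda_v\,d(o_e,v)\le m^2/8$. We need the following fact.

(6.8) Each $\lambda\in\Lambda_e$ is within $\ell_1$-distance $17/m^2$ of an element of $\Lambda_{1-e}$ supported on $T_0\cap T_1$.

To see this, note that the mass of $\lambda$ outside $T_{1-e}$ lies at distance $m^4$ from $o_e$, so it is at most $1/(8m^2)$. Move it to $o_{1-e}$. The mean distance to $o_{1-e}$ is now at most $m^2/8+1$. Finally mix with the unit mass at $o_{1-e}$, giving that mass weight $8/m^2$.

*Step 3. The polytopes.* Write all the labellings in some order $b^1,\dots,b^\ell$. Call the restriction of this list to $T_e$ an *$e$-pattern*.

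Order $\Omega=\{1,\dots,\ell\}\times\mathbb R$ lexicographically. An $e$-pattern $\theta$ defines, for each $v\in T_e$, a function on $\Omega$. On the $i$th copy of $\mathbb R$ it is the bump $x_{e,v}$ of the labelling $b^i$. Let $P_\theta\subset\Omega$ be the finite set consisting of the endpoints of all these bumps, together with the points $(i,p)$ with integer $|p|\le7m$.

Let $Q$ be a large integer, and let $\gamma:P_\theta\to\{1,\dots,Q\}$ be strictly increasing. Moving the endpoints by $\gamma$ turns the function belonging to $v$ into an element $X_v^{\theta,\gamma}$ of $\mathcal D$. This element is a sum of $\ell$ separated bumps, so its norm is $\beta(\ell)$. Its value at $\gamma(i,p)$ is the original value at $(i,p)$. Put

$$C(\theta,\gamma)=\Big\{\sum_v\lambda_vX_v^{\theta,\gamma}:\lambda\in\Lambda_e\Big\}.$$

Apply Lemma 6.2, with $A=\beta(\ell)$, to the set of all these polytopes, for both values of $e$. Denote the chosen elements by $s(\theta,\gamma)$. Equal polytopes receive the same element.

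For a neighbor $w$ of $o_e$ define

$$\Gamma_w(\theta,\gamma)=\frac1\ell\sum_{i=1}^\ell D_{b^i(o_e,w)}\big(p\mapsto s(\theta,\gamma)(\gamma(i,p))\big).$$

Summing over the three neighbors replaces $D$ by $W_e$. If $s(\theta,\gamma)$ belonged to $C(\theta,\gamma)$, this sum would be at least $m-7-m/4\ge m/2$, by (6.7). By (6.5) and Lemma 6.1 with $k=\ell$, an error of norm $8\varepsilon\beta(\ell)$ changes the sum by at most $448\varepsilon m\le m/4$. Hence

$$(6.9)\qquad \sum_w\Gamma_w(\theta,\gamma)\ge m/4 .$$

*Step 4. Symmetrization.* The number of patterns and the sizes of the sets $P_\theta$ do not depend on $Q$. By (6.4) and Lemma 6.1, the numbers $\Gamma_w(\theta,\gamma)$ are bounded independently of $Q$.

For each $\theta$, color the image of $\gamma$ by the integer parts of these three numbers. If $Q$ is large enough, the finite Ramsey theorem gives a set $I\subset\{1,\dots,Q\}$ of size $2\max_\theta|P_\theta|$ which is monochromatic for every $\theta$. Thus each $\Gamma_w(\theta,\gamma)$ varies by at most one over the maps $\gamma$ into $I$. Let $\Gamma_w(\theta)$ be its value when $\gamma$ maps onto the first $|P_\theta|$ elements of $I$.

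Now order the labellings uniformly at random, and let $\theta_0,\theta_1$ be the two patterns. All labellings of $T_e$ have equally many extensions to $T_0\cup T_1$. So the law of $\theta_e$ is invariant under the automorphisms of $T_e$ fixing $o_e$.

Such an automorphism leaves $P_\theta$ and $C(\theta,\gamma)$ unchanged, and permutes the three numbers $\Gamma_w(\theta)$. These automorphisms act transitively on the neighbors of $o_e$. By (6.9), each $\Gamma_w(\theta_e)$ therefore has mean at least $m/12$. Fix an ordering for which

$$(6.10)\qquad \Gamma_{o_1}(\theta_0)+\Gamma_{o_0}(\theta_1)\ge m/6 .$$

*Step 5. Two close polytopes.* Put $a_i=b^i(o_0,o_1)$. The map $h(i,t)=(i,h_{a_i}(t))$ preserves the order of $\Omega$. Choose a strictly increasing map

$$\gamma:h(P_{\theta_0})\cup P_{\theta_1}\to I.$$

Let $\gamma_0=\gamma\circ h$ on $P_{\theta_0}$, let $\gamma_1=\gamma$ on $P_{\theta_1}$, and write $s_e=s(\theta_e,\gamma_e)$.

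By (6.6), $X_v^{\theta_0,\gamma_0}=X_v^{\theta_1,\gamma_1}$ for $v\in T_0\cap T_1$. By (6.8), the two polytopes are within Hausdorff distance $17\beta(\ell)/m^2$. Hence

$$(6.11)\qquad \|s_1-s_0\|\le2\beta(\ell)\,\omega\big(17/(\varepsilon^2m^2)\big).$$

On the other hand, (6.10), the choice of $I$ and (6.3) give

$$\frac m6-2\le\Gamma_{o_1}(\theta_0,\gamma_0)+\Gamma_{o_0}(\theta_1,\gamma_1)=\frac1\ell\sum_{i=1}^\ell D_{a_i+3}\big(p\mapsto(s_1-s_0)(\gamma(i,p))\big).$$

The left side is at least $m/12$. By (6.4) and Lemma 6.1 with $k=14m\ell$, the right side is at most $1344\,m^2\|s_1-s_0\|/\beta(m\ell)$. Together with (6.11), this proves (6.2). ∎

We can now answer (1.2) for the range.

**Theorem 6.1**

If a non-superreflexive space admits $\omega$ as a range, then

$$\omega(C/m)\;\omega(C/m^2)\ge c/m\qquad\text{for all even } m\ge32.$$

Consequently, a range which admits a modulus $o(\delta^{1/3})$ is superreflexive. The exponent $1/3$ cannot be replaced by a smaller one.

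**Proof**

Take $\ell$ from Lemma 6.4 and multiply (6.1) by (6.2). If $\omega(\delta)=o(\delta^{1/3})$, the product on the left is $o(1/m)$, which is impossible. The last assertion follows from Theorem 5.1. ∎

## 7. SUMMARY

The answer to question (1.1) is negative. Spline algorithms can be made stable by an equivalent norm exactly on superreflexive domains. The space $Y$ is not superreflexive. Yet every problem with domain or range $Y$ has, for every information, an interpolatory algorithm of deviation at most two and modulus $O(\delta^{1/3}\log^{2/3}(1/\delta))$.

For the range, the answer to question (1.2) is the exponent $1/3$. Every larger Hölder exponent forces superreflexivity, and no smaller one does.

Three matters are not settled here. We do not know whether the logarithmic factor can be removed. For the domain we have shown only that exponents below $1/3$ do not force superreflexivity. Finally, Theorem 4.1 is an existence theorem and gives no bound on the combinatory complexity of the algorithms.
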